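\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\q}[1]{\boldsymbol{#1}}
\newcommand{\dq}[1]{\underline{\boldsymbol{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Sph}{\mathcal{S}^{3}}
\newcommand{\imi}{\hat{\imath}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\newcommand{\brho}{\bar{\rho}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{\overline{sgn}}

\begin{document}
\begin{frontmatter}
\title{Sharp Noise Margins for Hybrid Kinematic Pose Stabilization from Sign-Ambiguous Dual Quaternion Readings}
\author{Claude}
\date{Autonomous unpublished manuscript}

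\begin{abstract}
We determine how large the attitude error of a pose sensor may be if rigid body kinematics, subject to small disturbances, are to be stabilized globally from dual quaternion readings of arbitrary sign. For every error bound below $60^\circ$, we construct a hybrid controller with finitely many modes that satisfies an explicit global exponential input-to-state estimate and makes a bounded number of jumps. If the memory is allowed to keep jumping, such an estimate is obtained for every bound below $90^\circ$. Both angles are optimal. The first is optimal among controllers whose memory changes only at jumps and whose guarantees hold for all initial modes and all translational errors. The second is optimal among all well-posed controllers, and so is the asymptotic noise gain of our controllers, which equals one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Feedback control of the pose of a rigid body is a basic task for manipulators, vehicles and spacecraft, and it is constrained by the topology of $\mathrm{SE}(3)$. No continuous static feedback stabilizes a pose globally \cite{BB}, while a memoryless discontinuous one can be defeated by arbitrarily small noise \cite{SMTT,MST11}. For attitude, Mayhew, Sanfelice and Teel resolved this with a hysteretic logic variable \cite{MST11}.

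Kussaba, Figueredo, Ishihara and Adorno \cite{KFIA} carried that solution over to unit dual quaternions. They proved that their law makes the two representatives $\pm1$ of the desired pose globally asymptotically stable, with a bounded number of jumps in the absence of noise. They also proved robustness in a qualitative sense: for every compact set of initial states and every accuracy, perturbations below some unspecified size preserve convergence to that accuracy.

Later work has refined the switching logic \cite{MKFI}, added dynamics and tracking \cite{MBS,WT}, and treated $H_\infty$ attenuation \cite{FAI}. Exponential stability has been proved globally on $\mathrm{SO}(3)$ \cite{BAT} and semiglobally for pose dynamics \cite{ZRAB,MCO}, together with local input-to-state stability in \cite{ZRAB} and robustness to small perturbations in \cite{MCO}. To our knowledge, the largest measurement error compatible with global stabilization has not been determined, even for attitude alone.

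\subsection*{\emph{Contributions}}

We answer this question for the kinematic problem of \cite{KFIA}. The sensor reports an element of $\mathrm{SE}(3)$, so the sign of the measured dual quaternion is arbitrary at every instant. Let $\nu$ bound the angle between the measured and the true attitude, and let $\Delta_1$ bound the disturbance on the angular velocity.

\begin{enumerate}
\item For each $\bar\nu<\pi/3$ we give a controller with finitely many modes and attitude gain $k_1$ whose attitude error obeys
\[
\theta(t)\le 12e^{-k_1t/16}\theta(0)+\nu+2\arcsin(\Delta_1/k_1)
\]
whenever the last two terms add up to at most $\bar\nu$. The translation obeys a similar bound, and the number of jumps is bounded uniformly over initial states and such perturbations. Compared with \cite{KFIA}, convergence is exponential, robustness is global and explicit, and the bound on jumps survives noise.
\item A second controller satisfies estimates of the same form for each $\bar\nu<\pi/2$. Its memory may be updated forever.
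\item Neither threshold can be raised. At $\nu=\pi/3$, arbitrarily small angular disturbances can force infinitely many jumps of any switching controller that tolerates the noise in the sense of Definition~\ref{def:tol}. At $\nu=\pi/2$, they can make any well-posed controller return to the maximal error $\theta=\pi$ forever.
\item Without disturbances, no well-posed controller guarantees a smaller asymptotic error. Suitably initialized, our controllers avoid unwinding when $\theta(0)<\pi-\nu$, and this angle is optimal too.
\end{enumerate}

The positive results also cover sensors that keep a consistent sign. We do not claim that the two thresholds are optimal for those sensors.

\subsection*{\emph{Notation}}

Quaternions are printed in bold, and dual quaternions are also underlined.

\medskip\noindent
\begin{tabular}{ll}
$\mathbb H_0$ & pure quaternions, identified with $\mathbb R^3$;\\
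$\Sph$, $\dq S$ & unit quaternions and unit dual quaternions;\\
$\ip{\cdot}{\cdot}$, $\norm{\cdot}$ & Euclidean inner product and norm;\\
$\sgn$ & set-valued sign, with $\sgn(0)=\{-1,1\}$;\\
$(\cdot)^+$ & value just after a jump.
\end{tabular}

\section{Preliminaries}

This section fixes the model and derives the limits that the controllers of Section~\ref{sec:law} will meet.

\subsection{Quaternions}

For $\q a,\q b\in\Sph$ put
\[
\rho(\q a,\q b)=\arccos\ip{\q a}{\q b},\qquad
\brho(\q a,\q b)=\min\{\rho(\q a,\q b),\rho(\q a,-\q b)\}\le\pi/2 .
\]
Both functions satisfy the triangle inequality and are invariant under left and right multiplication. The rotation taking one attitude to the other has angle $2\brho(\q a,\q b)$. The attitude error of $\q q$ is $\theta=2\brho(\q q,1)\in[0,\pi]$. It equals $\pi$ exactly when $\re\q q=0$.

\subsection{Dual quaternions}

Every element of $\dq S$ can be written uniquely as $\dq q=\q q+\frac{\varepsilon}{2}\q q\q p$, where $\varepsilon^2=0$, $\q q\in\Sph$ is the attitude and $\q p\in\mathbb H_0$ is the translation in body coordinates. We identify $\Sph$ with the elements having $\q p=0$. The elements $\pm\dq q$ describe the same pose. The distance in $\mathbb R^8$ from $\dq q$ to $\{\pm1\}$ is $(4\sin^2(\theta/4)+\norm{\q p}^2/4)^{1/2}$, which lies between two positive multiples of $\theta+\norm{\q p}$.

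\subsection{Rigid motion under noise and topological constraints}

With commanded twist $\dq\omega=\q\omega+\varepsilon\q v$ and disturbance $\dq d=\q d+\varepsilon\q d'$, the motion is $\dot{\dq q}=\frac12\dq q(\dq\omega+\dq d)$. Equivalently,
\begin{equation}\label{eq:plant}
\dot{\q q}=\tfrac12\q q(\q\omega+\q d),\qquad
\dot{\q p}=\q p\times(\q\omega+\q d)+\q v+\q d'.
\end{equation}
The controller sees only a \emph{reading} $\dq y=\q y+\frac\varepsilon2\q y\hp\in\dq S$. We describe the sizes of the perturbations by
\begin{equation}\label{eq:noise}
2\brho(\q y,\q q)\le\nu,\quad \norm{\q d}\le\Delta_1,\qquad
\norm{\hp-\q p}\le w,\quad \norm{\q d'}\le\Delta_2 .
\end{equation}
We call $\hp-\q p$ and $\q d'$ the \emph{translational errors}.

A \emph{switching controller} has a set of modes, which may be infinite. Each mode $\ell$ has closed sets $C_\ell,D_\ell$ with union $\dq S$, a twist that depends continuously on $\dq y\in C_\ell$, and a nonempty set of successor modes for each $\dq y\in D_\ell$. Solutions are defined on hybrid time domains \cite{GST}. During a flow the mode is constant and $\dq y\in C_\ell$ for almost all $t$. A jump requires $\dq y\in D_\ell$ and changes only the mode. The perturbations are locally bounded functions of hybrid time $(t,j)$, measurable in $t$.

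\begin{defn}\label{def:tol}
A switching controller \emph{tolerates} $\nu$ if there is $T$ such that every solution with $2\brho(\q y,\q q)\le\nu$ and $\q d=0$ has $\theta(t)<\pi$ for $t\ge T$. It \emph{settles at} $\nu$ if, in addition, there is $\Delta_1>0$ such that every solution with $2\brho(\q y,\q q)\le\nu$ and $\norm{\q d}\le\Delta_1$ has finitely many jumps. Both properties are required for all initial poses, initial modes and translational errors.
\end{defn}

Our impossibility proofs use a symmetry of \eqref{eq:plant}. Suppose that $(\q q,\q p)$ solves \eqref{eq:plant} with $\q d=0$, and let $\q\xi\in\mathbb H_0$. By differentiation,
\begin{equation}\label{eq:sym}
(e^{t\q\xi}\q q,\ \q p)\ \text{ solves \eqref{eq:plant} with the same twist and }\ \q d=2\q q^*\q\xi\q q,
\end{equation}
provided that $\q d\times\q p$ is added to $\q d'$. Note that $\norm{\q d}=2\norm{\q\xi}$.

The next lemma is a quantitative form of the compactness obstruction of Bhat and Bernstein \cite{BB}.

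\begin{lem}\label{lem:hole}
If a switching controller tolerates $\nu>0$, then for each mode $\ell$ there is $\q q_\ell\in\Sph$ such that $D_\ell$ contains every $\q y\in\Sph$ with $\brho(\q y,\q q_\ell)\le\nu/2$.
\end{lem}
\begin{proof}
Let $U=\Sph\setminus D_\ell\subset C_\ell$. Since $D_\ell$ is closed, it suffices to find a point whose $\brho$-distance from every point of $U$ is at least $\nu/2$. Suppose there is none. By compactness there is $\epsilon>0$ such that every $\q q\in\Sph$ has a $\q y\in U$ with $\brho(\q y,\q q)\le\nu/2-\epsilon$. The angular velocity commanded in mode $\ell$ is bounded on $C_\ell\cap\Sph$, say by $\Omega>0$.

Set $\q q(T)=\imi$, choose such a $\q y$, and integrate \eqref{eq:plant} backward for a time $2\epsilon/\Omega$ with this constant reading, $\q d=0$, $\q p=0$ and $\q d'=-\q v$. The attitude moves by at most $\epsilon$, so the reading stays admissible. Finitely many such steps reach $t=0$. We obtain a solution that flows in mode $\ell$ on $[0,T]$ and has $\theta(T)=\pi$, a contradiction.
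\end{proof}

\begin{thm}\label{thm:60}
Let a switching controller tolerate $\pi/3$, and let $\Delta_1>0$. From every mode and every pose with $\q p=0$ there is a solution with $2\brho(\q y,\q q)\le\pi/3$ and $\norm{\q d}\le\Delta_1$ that jumps infinitely often and whose flow intervals have length at most $\tau=\pi/(3\Delta_1)$. Hence no switching controller settles at any $\nu\ge\pi/3$.
\end{thm}
\begin{proof}
We keep $\q p=\hp=0$ by taking $\q d'=-\q v$. It suffices to produce a jump within time $\tau$ from any attitude $\q q_0$ and mode $\ell$. If $\q q_0\in D_\ell$, an exact reading allows a jump at once. Otherwise, Peano's theorem gives a motion $\q z(t)$ from $\q q_0$ in mode $\ell$, with exact readings and $\q d=0$, which continues as long as it avoids $D_\ell$. If it meets $D_\ell$ by time $\tau$, we are done.

If not, divide a shortest arc from $\q z(\tau)$ to $\{\pm\q q_\ell\}$ into three equal parts by points $\q q_1$ and $\q y_1$, in this order. Each part has length at most $\pi/6$, so $\q y_1\in D_\ell$ by Lemma~\ref{lem:hole}. Choose $\q\xi$ with $e^{\tau\q\xi}\q z(\tau)=\q q_1$ and $\tau\norm{\q\xi}\le\pi/6$. By \eqref{eq:sym}, the attitude $e^{t\q\xi}\q z(t)$ with reading $\q z(t)$ is a flow from $\q q_0$ that respects both bounds. At time $\tau$ the attitude is $\q q_1$. The reading $\q y_1$ is then admissible and allows a jump.
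\end{proof}

\begin{rem}
The only translational error used above is $\q d'=-\q v$. It vanishes for controllers that command no linear velocity when $\hp=0$, as do the law of \cite{KFIA} and ours.

Lemma~\ref{lem:hole} also shows that a controller with two modes cannot settle at $\nu\ge\pi/4$. Some attitude is within $\brho$-distance $\pi/4\le\nu$ of both points $\q q_\ell$. There each mode has an admissible reading in its jump set, so the jumps can go on forever.
\end{rem}

We now drop the switching structure. A \emph{general controller} is any relation between reading signals and twist signals, so it may use clocks and observers. It is \emph{well posed at level $\nu$} if the undisturbed loop with $\dq y=\q n(t)\dq q$ has a solution on $[0,\infty)$ for every initial pose and every right-continuous, piecewise smooth $\q n:[0,\infty)\to\Sph$ with $2\brho(\q n,1)\le\nu$.

\begin{thm}\label{thm:90}
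Let a general controller be well posed at level $\nu$. In each case below, the loop has a solution on $[0,\infty)$ with $2\brho(\q y,\q q)\le\nu$ and the stated behavior.
\begin{enumerate}
\item[(a)] If $\nu\ge\pi/2$ and $\Delta_1>0$, a solution with $\hp=\q p$, $\norm{\q d}\le\Delta_1$ and $\q d'=\q d\times\q p$ has $\theta(t)=\pi$ at arbitrarily large times.
\item[(b)] If $\nu\le\pi/2$, an undisturbed solution has $\limsup_{t\to\infty}\theta\ge\nu$. For each $w\ge0$, an undisturbed solution with $\norm{\hp-\q p}\le w$ has $\limsup_{t\to\infty}\norm{\q p}\ge w$.
\item[(c)] If $0<\nu\le\pi/2$ and $\theta\to0$ along all unperturbed solutions, an undisturbed solution starts with $\theta(0)=\pi-\nu$ and later reaches $\theta=\pi$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Put $\epsilon=\Delta_1/2$, and let $f(t)\in[-\pi/2,\pi/2)$ be congruent to $\epsilon t$ modulo $\pi$. Let $\q q_1$ be the attitude of an undisturbed solution with $\q n=e^{\imi f/2}$, and put
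\[
\q q_2=e^{\imi\epsilon t}\q q_1=\pm e^{\imi f}\q q_1 .
\]
The reading $\q y=e^{\imi f/2}\q q_1$ is within $\brho$-distance $\pi/4$ of both attitudes. By \eqref{eq:sym}, $\q q_2$ belongs to a solution with the same reading and twist, and with a disturbance of the stated form. At the times $t=l\pi/\epsilon$, $l\in\mathbb N$, we have $\q q_2=(-1)^l\q q_1$. Hence $\re\q q_1\cdot\re\q q_2$ vanishes in every interval $[l\pi/\epsilon,(l+1)\pi/\epsilon]$, and one factor vanishes at arbitrarily large times.

(b) Take an unperturbed solution $\dq z$, with attitude $\q z$. For constant $\dq g\in\dq S$, the motion $\dq g\,\dq z$ is an undisturbed solution with reading $\dq z$. The choices $\dq g=e^{\pm\imi\nu/2}$ give two attitudes that always differ by a rotation of angle $2\nu$, so their errors add up to at least $2\nu$. The choices $\dq g=1\pm\varepsilon w\imi/2$ give two translations that are always $2w$ apart. In each pair, one solution has the required upper limit.

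(c) Start $\dq z$ at $\imi$. By continuity $\q z$ converges to $1$ or to $-1$, so the real parts of $e^{\pm\imi\nu/2}\q z$ have the same nonzero limit. Their initial values are $\mp\sin(\nu/2)$. Both solutions therefore have $\theta(0)=\pi-\nu$, and one real part passes through zero.
\end{proof}

\section{Prior work on pose stabilization}

Write $\dq q=\eta+\q\mu+\varepsilon(\eta'+\q\mu')$. The law of \cite{KFIA} is
\[
\dq\omega=-k_1h\q\mu-\varepsilon k_2\eta\q\mu',
\]
where $h\in\{-1,1\}$ is reversed when $h\eta\le-\delta$, for a fixed $\delta\in(0,1)$. If the readings keep a consistent sign, choosing $\delta$ large relative to the noise prevents chattering \cite{MST11}. If they do not, the law can fail with exact pose readings. Indeed, while $|\eta|<\delta$, neither of the readings $\pm\dq q$ causes a jump, and they give $\dot\eta=\pm\frac12k_1h(1-\eta^2)$. Alternating them keeps $\eta$ oscillating about zero.

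The standard way to recover the sign is the path-lifting mechanism of Mayhew, Sanfelice and Teel \cite{MST13}. It stores a quaternion $\q h$ and selects the representative of the reading nearest to $\q h$. When their distance reaches a threshold $r$, it resets $\q h$ to that representative.

Large noise places two demands on $r$. Two readings of one attitude can be at $\brho$-distance $\nu$. Thus $r>\nu$ is needed to keep noise alone from causing repeated resets, whereas $r+\nu<\pi/2$ is needed to keep the selected sign correct. Together these require $\nu<\pi/4$.

Our controllers are built on this mechanism and on the hysteresis of \cite{MST11}. Controller B below combines the two with a small threshold, and our contribution there is the estimate and its optimality. Controller A needs two further devices. It moves $\q h$ only as far as the nearest attitude compatible with the reading, an idea taken from the relaxation method for linear inequalities \cite{MS}. It also widens the threshold once a reading shows that the body is near the target.

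\section{Kinematic hybrid control laws with optimal noise margins}\label{sec:law}

Choose gains $k_1,k_2>0$ and a design margin $\bar\nu$. The remaining parameters are
\[
\begin{array}{c|ccccc}
 & \bar\nu & \lambda & \gamma & a & r_0=a+\gamma\\ \hline
\text{Controller A} & 0<\bar\nu<\pi/3 & \pi/3 & \pi/6-\bar\nu/2 & \bar\nu/2 & \pi/6\\
\text{Controller B} & 0<\bar\nu<\pi/2 & \pi/4 & \pi/4-\bar\nu/2 & 0 & \gamma
\end{array}
\]
Let $H\subset\Sph$ be a finite set that contains $1$ and comes within $\rho$-distance $\sigma=\gamma^2/8$ of every point of $\Sph$. Let $\Pi(\q z)$ be the set of points of $H$ nearest to $\q z$. All proofs also apply to $H=\Sph$, for which no rounding is needed.

A mode is a pair $(\q h,s)$ with $\q h\in H$. Controller B has only the phase $s=0$. Controller A also has the phase $s=1$, in which $\rho(\q h,1)\le\pi/3$, and the phase $s=2$, in which $\q h=1$. Put $r_1=r_2=\pi/3$. Define the aligned reading and its distance from the target by
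\[
\ty\in\sgn(\ip{\q y}{\q h})\,\q y,\qquad \psi=\rho(\ty,1).
\]
The control law is
\begin{equation}\label{eq:law}
\dq\omega=-k_1\im\ty-\varepsilon k_2\hp .
\end{equation}
Controller A uses all five rules below, and Controller B uses only (J1) and (J2):
\[
\begin{array}{llll}
\text{(J1)} & s=0,\ \ \rho(\ty,\q h)\ge r_0: & \q h^+\in\Pi(\q c), & s^+=0;\\
\text{(J2)} & s=0,\ \ \psi\ge\pi-\lambda: & \q h^+\in\Pi(-\ty), & s^+=0;\\
\text{(J3)} & s=0,\ \ \psi\le\pi/6: & \q h^+\in\Pi(\ty), & s^+=1;\\
\text{(J4)} & s=1,\ \ \rho(\ty,\q h)\ge r_1: & \q h^+=1, & s^+=2;\\
\text{(J5)} & s=2,\ \ \rho(\ty,\q h)\ge r_2: & \q h^+\in\Pi(\ty), & s^+=0.
\end{array}
\]
Here $\q c$ is the point at distance $a$ from $\ty$ on the shortest arc from $\ty$ to $\q h$. Any enabled rule may be applied, with either sign of $\ty$ when both are allowed. The system may flow when no inequality of its current phase holds strictly.

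The flow and jump sets of each mode are closed and cover $\dq S$. On the flow set,
\begin{equation}\label{eq:flowset}
\rho(\ty,\q h)\le r_s,\qquad \psi\le\pi-\lambda .
\end{equation}
For $s\ne0$, the second inequality follows from the first and $\rho(\q h,1)\le\pi/3$. Since $r_s<\pi/2$, the law \eqref{eq:law} is single valued and continuous there. Thus A and B are switching controllers.

In the analysis of these controllers we assume \eqref{eq:noise}, with $\Delta_1\le k_1$ and
\begin{equation}\label{eq:budget}
\nu+2\arcsin(\Delta_1/k_1)\le\bar\nu .
\end{equation}
Put $\alpha=\nu/2$ and $\beta=\alpha+\arcsin(\Delta_1/k_1)$. The table gives
\begin{equation}\label{eq:par}
\alpha\le\beta<\pi/2-\lambda\le\lambda,\qquad r_0+2\alpha<\pi/2,\qquad r_s+\alpha<\pi/2 .
\end{equation}
The analysis follows the aligned \emph{true} attitude
\[
\q x\in\sgn(\ip{\q q}{\q h})\,\q q,\qquad \phi=\rho(\q x,1),\qquad V=\max\{\phi-\beta,0\}.
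\]
We have $\theta=2\min\{\phi,\pi-\phi\}\le2\beta+2V$. Call a state \emph{locked} if $\brho(\q q,\q h)\le r_s+\alpha$. Call a jump \emph{initial} if it occurs at hybrid time $(0,0)$.

\begin{lem}\label{lem:align}
On every flow interval of positive length, the state is locked, the sign relating $\q x$ to $\q q$ is constant, $\phi\le\pi-\lambda+\alpha$, and $\rho(\ty,\q x)\le\alpha$ almost everywhere. Moreover:
\begin{enumerate}
\item[(i)] Every jump other than (J4) ends in a locked state.
\item[(ii)] $\phi^+\le\lambda+\alpha$ after (J2), $\phi^+\le\pi/6+\alpha$ after (J3), and $\phi^+\le\pi/2+\alpha$ after (J5).
\item[(iii)] If the state is locked with $s=0$, or if $\q h=1$ and $\phi<\pi/2-\alpha$, then every admissible reading has $\rho(\ty,\q x)\le\alpha$, and no jump increases $\phi$.
\item[(iv)] A noninitial jump can increase $\phi$ only if it is (J5) and $\phi\ge\pi/2-\alpha$.
\end{enumerate}
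\end{lem}
\begin{proof}
Let $\q x'$ be the one of $\pm\q q$ that lies within $\alpha$ of $\ty$. Almost everywhere during a flow, $\rho(\q x',\q h)\le r_s+\alpha<\pi/2$, so $\q x'=\q x$. The assertions about flows follow from \eqref{eq:flowset} and the continuity of $\q q$.

After (J1), (J3) or (J5),
\[
\rho(\q x',\q h^+)\le\alpha+a+\sigma\le r_0+\alpha .
\]
So the new state is locked and $\q x^+=\q x'$. After (J2) the same argument gives a locked state with $\q x^+=-\q x'$. This proves (i). It also proves (ii), since $\psi\le\pi/2$ whenever $\q h=1$.

Under either hypothesis of (iii), $\rho(\q x,\q h)<\pi/2-\alpha$. The one of $\pm\q y$ within $\alpha$ of $\q x$ therefore has positive inner product with $\q h$. Hence it is $\ty$, and $\q x'=\q x$. Rules (J1), (J3) and (J5) then leave $\q x$ unchanged. Rule (J2) has $\phi\ge\pi-\lambda-\alpha>\lambda+\alpha\ge\phi^+$. Rule (J4), from any state, gives $\phi^+=\theta/2\le\phi$.

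Finally, a noninitial jump from phase $0$ follows either a flow of positive length or a jump other than (J4). It therefore starts from a locked state. Since $\q h=1$ at (J5), (iv) follows from (iii).
\end{proof}

Set $\chi=1/4$ for Controller A and $\chi=(\pi-2\bar\nu)/(3\pi)$ for Controller B. In both cases
\begin{equation}\label{eq:chi}
0<\chi\le1,\qquad \lambda-\beta\ge\chi(\pi-\lambda).
\end{equation}

\begin{lem}\label{lem:flow}
Almost everywhere during flows, $\dot V\le-\frac14\chi k_1V$. In phase $0$ of Controller A we also have $\dot\phi\le-\frac14k_1\gamma$ almost everywhere.
\end{lem}
\begin{proof}
The function $\phi$ is Lipschitz along flows, and $\phi<\pi$ there. Where $\phi>0$, write $\q x=\cos\phi+\q u\sin\phi$ with $\q u\in\mathbb H_0$ a unit vector. The real part of the attitude equation gives $\dot\phi=\frac12\ip{\q u}{\q\omega+\q d}$, and so
\begin{equation}\label{eq:phidot}
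\dot\phi\le-\tfrac12k_1\bigl(\ip{\ty}{\q u}-\sin(\beta-\alpha)\bigr).
\end{equation}

We bound $\ip{\ty}{\q u}$ in two ways. If $\phi\le\pi/2$, then $\rho(\ty,\q u)\le\alpha+\pi/2-\phi$, which gives $\ip{\ty}{\q u}\ge\sin(\phi-\alpha)$. Next, for any $\zeta\in(\alpha,\pi/2]$,
\begin{equation}\label{eq:band}
\zeta\le\psi\le\pi-\zeta\quad\Longrightarrow\quad\ip{\ty}{\q u}\ge\sin(\zeta-\alpha).
\end{equation}
To see this, note that $\phi\ge\zeta-\alpha>0$ and
\[
\ip{\ty}{\q u}\sin\phi=\ip{\ty}{\q x}-\cos\phi\cos\psi\ge\cos\alpha-\cos\zeta>0 .
\]
The plane spanned by $1$ and $\q u$ contains $\q x$, so the component of $\ty$ orthogonal to it has norm at most $\sin\alpha$. Consequently
\[
\ip{\ty}{\q u}^2\ge\sin^2\zeta-\sin^2\alpha=\sin(\zeta-\alpha)\sin(\zeta+\alpha)\ge\sin^2(\zeta-\alpha),
\]
which proves \eqref{eq:band}.

If $\phi>\pi/2$, then $\lambda<\pi/2-\alpha\le\psi\le\pi-\lambda$, and \eqref{eq:band} applies with $\zeta=\lambda$. Thus $\ip{\ty}{\q u}\ge\sin(\min\{\phi,\lambda\}-\alpha)$ whenever $\phi>\beta$. The sine has slope at least $1/2$ on $[0,\pi/3]$, so \eqref{eq:phidot} yields
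\[
\dot\phi\le-\tfrac14k_1(\min\{\phi,\lambda\}-\beta)\le-\tfrac14\chi k_1(\phi-\beta).
\]
The last step uses $\phi-\beta\le\pi-\lambda$ and \eqref{eq:chi}. Where $V=0$ we have $\dot V=0$ almost everywhere. This proves the first claim.

In phase $0$ of Controller A, flows have $\pi/6\le\psi\le2\pi/3$. Using \eqref{eq:band} with $\zeta=\pi/6$ gives $\dot\phi\le-\frac14k_1(\pi/6-\beta)\le-\frac14k_1\gamma$.
\end{proof}

\begin{thm}\label{thm:main}
Let $K=12$ for Controller A and $K=1/\chi$ for Controller B. Under \eqref{eq:noise} and \eqref{eq:budget}, every solution, from any pose and any mode, satisfies
\begin{align}
\theta(t)&\le Ke^{-\chi k_1t/4}\theta(0)+\nu+2\arcsin(\Delta_1/k_1),\label{eq:att}\\
\norm{\q p(t)}&\le e^{-k_2t}\norm{\q p(0)}+w+\Delta_2/k_2 .\label{eq:pos}
\end{align}
In particular, without perturbations the set $\{\pm1\}$ is globally exponentially stable. If $\q h=1$ initially and $\theta(0)<\pi-\nu$, there is no unwinding:
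\[
\theta(t)\le\max\{\theta(0),\ \nu+2\arcsin(\Delta_1/k_1)\}.
\]
The assertions about $\theta$ need no bound on the translational errors.
\end{thm}
\begin{proof}
The bounds are trivial at $t=0$. Consider the start of the first flow interval of positive length, where still $t=0$. If $\phi\le\pi/2$ there, then $V\le\theta(0)/2$. Otherwise Lemma~\ref{lem:align} and \eqref{eq:chi} give
\[
\theta(0)/2=\pi-\phi\ge\lambda-\alpha\ge\chi(\pi-\lambda)\ge\chi V .
\]
In both cases $2V\le\theta(0)/\chi$. From then on, $V$ decays during flows as in Lemma~\ref{lem:flow}. For Controller B no later jump increases it, and \eqref{eq:att} follows from $\theta\le2\beta+2V$.

For Controller A, $V$ can increase only at a jump (J5) with $\phi\ge\pi/2-\alpha$. At such a jump $V\ge\pi/2-\alpha-\beta>\pi/6$ and $V^+\le\pi/2$, so $V^+\le3V$. This happens at most once. Indeed, any two jumps (J5) are separated by a jump (J3), after which $\phi\le\pi/6+\alpha$. Because
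\[
\beta<\pi/6+\alpha<\pi/2-\alpha,
\]
this bound on $\phi$ is preserved by all later flows and jumps, and it excludes another increase. Hence \eqref{eq:att} holds with $K=3/\chi=12$.

If $\q h=1$ initially and $\theta(0)<\pi-\nu$, put $\phi_0=\max\{\theta(0)/2,\beta\}<\pi/2-\alpha$. The bound $\phi\le\phi_0$ holds at the start. It is preserved by flows, by an initial jump in view of Lemma~\ref{lem:align}(iii), and by all other jumps in view of Lemma~\ref{lem:align}(iv).

For the translation, \eqref{eq:plant} and \eqref{eq:law} give
\[
\frac{d}{dt}\frac{\norm{\q p}^2}{2}=-k_2\ip{\q p}{\hp}+\ip{\q p}{\q d'}\le-k_2\norm{\q p}^2+(k_2w+\Delta_2)\norm{\q p},
\]
and \eqref{eq:pos} follows by comparison.
\end{proof}

\begin{rem}
The last step tolerates errors that grow with $\norm{\q p}$. If only $\ip{\q p}{\hp}\ge\kappa\norm{\q p}^2-w\norm{\q p}$ for some $\kappa>0$, then \eqref{eq:pos} holds with rate $\kappa k_2$ and residual $(w+\Delta_2/k_2)/\kappa$. A position measured in the inertial frame and converted with $\q y$ satisfies this with $\kappa=\cos\nu$.

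Additive measurement errors in $\mathbb R^8$, as in \cite{KFIA}, are covered too. Given $\pm(\dq q+\q e+\varepsilon\q e')$ with $\norm{\q e},\norm{\q e'}\le\epsilon<1$, let $\q y$ be its normalized primary part, $\q y'$ its dual part, and $\hp=2\im(\q y^*\q y')$. Since $\ip{\q p}{\im(\q g\q p)}=\norm{\q p}^2\re\q g$ for every quaternion $\q g$, we may take $\nu=2\arcsin\epsilon$, $\kappa=\sqrt{1-\epsilon^2}$ and $w=2\epsilon$. So A can be tuned for any $\epsilon<1/2$ and B for any $\epsilon<1/\sqrt2$, whatever the initial pose.
\end{rem}

We next bound the number of jumps and check that solutions exist for all time.

\begin{lem}\label{lem:jumps}
Assume \eqref{eq:noise} and \eqref{eq:budget}.
\begin{enumerate}
\item[(i)] Every solution with Controller A has $O(\gamma^{-4})$ jumps, with an absolute implied constant and regardless of the translational errors. At most one jump occurs after
\[
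t_2=k_1^{-1}\bigl(16\ln(6\pi/\gamma)+4\pi/\gamma\bigr).
\]
\item[(ii)] If $\dq y=\dq n(t)\dq q$, where $\dq n:[0,\infty)\to\dq S$ is right-continuous with left limits, then every maximal solution with Controller A or B is defined for all $t\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
For either controller, (J2) occurs at most once. After it, $\phi\le\lambda+\alpha$. This bound persists, because a later (J5) is preceded by (J3) and so cannot increase $\phi$. By Lemma~\ref{lem:align}(iii), all later readings in phase $0$ have $\psi\le\lambda+2\alpha<\pi-\lambda$.

(i) By \eqref{eq:att}, $\theta\le\bar\nu+2\gamma=\pi/3$ from the time $t_1=16k_1^{-1}\ln(6\pi/\gamma)$ on. Then $\brho(\q y,1)\le\pi/6+\alpha<\pi/3$, which disables (J5). By Lemmas~\ref{lem:align} and~\ref{lem:flow}, a stay in phase $0$ lasts at most $4\pi/(k_1\gamma)$. Hence $s\ne0$ for $t>t_2$, and the only jump still possible is a single (J4).

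We count the jumps up to $t_2$, using $\norm{\dot{\q q}}\le(k_1+\Delta_1)/2\le k_1$. Just after (J3) we have $\brho(\q q,\q h)\le\alpha+\sigma$, whereas the next jump needs $\brho(\q q,\q h)\ge\pi/3-\alpha$. The difference is at least $2\gamma-\sigma\ge\gamma$, so the two jumps are at least $\gamma/k_1$ apart. Rules (J3), (J4) and (J5) occur in cyclic order. The number of jumps other than (J1) is therefore at most
\[
N=6+3k_1t_2/\gamma .
\]

Now consider a noninitial jump (J1). The state is locked, so $\ip{\q x}{\q h}\ge\cos(\pi/6+\alpha)>1/2$ and $\ip{\q x}{\ty}\ge\cos\alpha\ge\cos a$. Let $\q e$ be the unit tangent at $\q c$ pointing toward $\q h$, and put $\vartheta=\rho(\q c,\q h)\in[\gamma,\pi/2)$. Then
\[
\ty=\q c\cos a-\q e\sin a,\qquad \q h=\q c\cos\vartheta+\q e\sin\vartheta .
\]
Since $a>0$, the first identity gives $\ip{\q x}{\q e}\le0$. The second then gives $\ip{\q x}{\q h}\le\ip{\q x}{\q c}\cos\vartheta$. Using $1/\cos\gamma\ge1+\gamma^2/2$, we obtain
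\[
\ip{\q x}{\q h^+}\ge\ip{\q x}{\q c}-\sigma\ge\frac{\ip{\q x}{\q h}}{\cos\gamma}-\frac{\gamma^2}{8}\ge\ip{\q x}{\q h}+\frac{\gamma^2}{8}.
\]
Thus $|\ip{\q q}{\q h}|\in[0,1]$ gains at least $\gamma^2/8$ at each such jump. Up to time $t_2$ it loses at most $k_1t_2$ during flows and at most $N+1$ at the remaining jumps. So (J1) occurs at most $1+8\gamma^{-2}(2+k_1t_2+N)$ times. As $k_1t_2=O(\gamma^{-1})$, the total is $O(\gamma^{-4})$.

(ii) If the reading lies in the jump set, a jump is possible. Otherwise it lies in an open subset of the flow set, and Carath\'eodory's theorem together with right-continuity gives a flow of positive length. Finite escape is excluded by \eqref{eq:pos}. It remains to exclude infinitely many jumps in bounded time, which (i) does for A.

For B, each jump leaves $\brho(\q y,\q h)\le\sigma$, and (J1) needs $\brho(\q y,\q h)\ge\gamma$. The readings at consecutive jumps (J1) thus differ by at least $\gamma-\sigma>0$, so these jumps occur at distinct times. They cannot accumulate, because $\q q$ is Lipschitz and $\dq n$ has left limits.
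\end{proof}

The constructions and the obstructions now match.

\begin{thm}\label{thm:sharp}
Let $\nu\ge0$ bound the attitude error of readings of arbitrary sign.
\begin{enumerate}
\item[(a)] A switching controller that settles at $\nu$ exists if and only if $\nu<\pi/3$.
\item[(b)] The following is possible if and only if $\nu<\pi/2$: for some $\Delta_1>0$, a general controller that is well posed at level $\nu$ keeps $\theta(t)<\pi$ for all large $t$ along every solution on $[0,\infty)$ with $\norm{\q d}\le\Delta_1$, whatever the translational errors.
\end{enumerate}
Below each threshold, finitely many modes suffice, and \eqref{eq:att} and \eqref{eq:pos} hold for all sufficiently small $\Delta_1$. Without disturbances, no well-posed controller guarantees residuals smaller than their values $\nu$ and $w$.
\end{thm}
\begin{proof}
Theorems~\ref{thm:60} and~\ref{thm:90}(a) give necessity. For sufficiency, choose $\bar\nu$ strictly between $\nu$ and the threshold, and then $\Delta_1>0$ satisfying \eqref{eq:budget}. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:jumps} to Controller A for (a) and to Controller B for (b). The last assertion is Theorem~\ref{thm:90}(b).
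\end{proof}

\begin{rem}
For $\bar\nu\ge\pi/3$, Theorem~\ref{thm:60} shows that Controller B can be made to jump forever. These jumps do not make the input chatter. A noninitial jump (J1) leaves $\q x$ unchanged, and hence also $\ty$ and the commanded twist, while (J2) occurs at most once. Note also that, by Theorem~\ref{thm:90}(c), the angle $\pi-\nu$ in Theorem~\ref{thm:main} cannot be increased.
\end{rem}

\section{Numerical example}

The values in this section come from the formulas above and involve no simulation. Take Controller A with $\bar\nu=50^\circ$, so that $\gamma=5^\circ$, and $k_1=10\,\mathrm{s}^{-1}$. Condition \eqref{eq:budget} admits readings that are wrong by up to $40^\circ$, with any sign, together with angular disturbances up to $10\sin5^\circ\approx0.87\,\mathrm{rad/s}$. From every initial state the asymptotic attitude error is at most $50^\circ$, and at most one jump occurs after $23.1\,\mathrm{s}$.

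The residual in \eqref{eq:att} is attained. In the mode $(1,2)$, take $\q q=e^{\imi\beta}$, $\q y=e^{\imi(\beta-\alpha)}$ and $\q d=\Delta_1\imi$. Then $\q\omega+\q d=0$, and the attitude stays at $\theta=2\beta$.

\section{Conclusion}

For rigid body kinematics with sign-ambiguous readings, the qualitative robustness theorem of \cite{KFIA} can be replaced by global exponential estimates with exact noise margins. The margin is $60^\circ$ for switching controllers that must settle in the sense of Definition~\ref{def:tol}, and $90^\circ$ for general controllers. We have not tried to minimize the number of modes, which in our construction grows as either limit is approached. The exact margins for sensors with a consistent sign, and for bodies driven by forces and torques, are left for further work.

\end{document}
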